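# RECOVERY OF BLOCK SPARSE SIGNALS FROM MULTIPLE MEASUREMENTS: A PROOF BY ONE INNER PRODUCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joshi and Kannu gave a coherence condition under which subspace matching pursuit finds the common support of several block sparse signals, observed through one sensing matrix in bounded noise. We prove their theorem in full by expanding a single inner product. The usual separate estimates for correct and incorrect blocks are not needed. The same expansion lowers the noise constant from $2$ to $\sqrt{2(1-\mu)}$, where $\mu$ is the mutual subspace incoherence. For measurements taken with different sensing matrices, we show that their companion guarantee is false as stated. We prove it for a modified selection rule, under their ordering assumption and an additional coherence bound.

***Index Terms***— Block sparse signal, multiple measurement vectors, subspace matching pursuit, mutual subspace incoherence

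## 1. INTRODUCTION AND SYSTEM MODEL

Greedy algorithms recover a sparse vector by finding its support one index at a time. Coherence guarantees for orthogonal matching pursuit (OMP) are given in [2–4] for exact measurements and in [5–7] for noisy ones. Signals whose non-zero entries occur in blocks are treated in [8, 9], and several signals with one support in [10, 11]. Joshi and Kannu [1] combined these two structures. The purpose of this paper is to give a simpler proof of their main result, [1, Theorem 1].

Let $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(L)}\in\mathbb R^{PD}$ each consist of $P$ blocks $\boldsymbol x_i^{(j)}\in\mathbb R^D$.¹ In every vector, the non-zero blocks are indexed by the same set $\mathcal S$, with $1\le|\mathcal S|=K<P$. In the multiple measurement vector (MMV) model, we observe

$$\boldsymbol y^{(j)}=\boldsymbol A\boldsymbol x^{(j)}+\boldsymbol v^{(j)},\qquad j=1,\dots,L,\tag{1}$$

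where $\boldsymbol A=[\boldsymbol A_1\cdots\boldsymbol A_P]$ has blocks $\boldsymbol A_i\in\mathbb R^{M\times D}$. In the generalized (GMMV) model, the matrix depends on $j$:

$$\boldsymbol y^{(j)}=\boldsymbol A^{(j)}\boldsymbol x^{(j)}+\boldsymbol v^{(j)},\qquad j=1,\dots,L.\tag{2}$$

As in [1], each block of a sensing matrix has independent columns, and $\|\boldsymbol v^{(j)}\|\le\epsilon$ for all $j$.

Section 2 proves the MMV guarantee and compares the proof with earlier ones. Section 3 treats the GMMV model, and Section 4 gives examples that limit both guarantees. No result of the cited papers is used in the proofs.

¹ *Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product for vectors, and the Frobenius ones for matrices. The column space is denoted by $\mathrm{col}(\cdot)$.

## 2. MMV RECOVERY

### 2.1. Recovery Algorithm

Placing the $L$ vectors side by side turns (1) into

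$$\boldsymbol Y=\sum_{i\in\mathcal S}\boldsymbol A_i\boldsymbol X_i+\boldsymbol V,\qquad \|\boldsymbol V\|\le\sqrt L\,\epsilon.$$

Let $\mathcal W_i$ be the space of $M\times L$ matrices whose columns lie in $\mathrm{col}(\boldsymbol A_i)$, and let $\Pi_i$ be the orthogonal projection onto it. The algorithm SMP-MMV of [1], which extends the subspace matching pursuit of [8], runs as follows.

**Step 1.** Set $\Gamma=\emptyset$ and $\boldsymbol R=\boldsymbol Y$.

**Step 2.** Add to $\Gamma$ an index $q$ that minimizes $\|\boldsymbol R-\Pi_q\boldsymbol R\|$ or equivalently, by Pythagoras' theorem, maximizes $\|\Pi_q\boldsymbol R\|$. Ties are broken arbitrarily.

**Step 3.** Let $\boldsymbol R$ be $\boldsymbol Y$ minus its least squares fit from $\sum_{i\in\Gamma}\mathcal W_i$. Thus $\Pi_i\boldsymbol R=\boldsymbol 0$ for $i\in\Gamma$.

**Step 4.** Return to Step 2 until $K$ selections have been made.

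### 2.2. Recovery Guarantees

The *mutual subspace incoherence* [8] is the least $\mu$ such that $|\langle\boldsymbol b,\boldsymbol c\rangle|\le\mu\|\boldsymbol b\|\|\boldsymbol c\|$ whenever $\boldsymbol b\in\mathrm{col}(\boldsymbol A_i)$, $\boldsymbol c\in\mathrm{col}(\boldsymbol A_l)$ and $i\ne l$. Summing over columns and applying Cauchy–Schwarz gives

$$|\langle\boldsymbol B,\boldsymbol C\rangle|\le\mu\|\boldsymbol B\|\|\boldsymbol C\|\qquad(\boldsymbol B\in\mathcal W_i,\ \boldsymbol C\in\mathcal W_l,\ i\ne l).\tag{3}$$

Let $w_{\min}$ be the minimum of $\|\boldsymbol A_i\boldsymbol x_i^{(j)}\|$ over $i\in\mathcal S$ and all $j$.

**Theorem 1** ([1, Theorem 1])**.** *SMP-MMV ends with $\Gamma=\mathcal S$ if*

$$\bigl(1-(2K-1)\mu\bigr)\,w_{\min}>2\epsilon.\tag{4}$$

For $\mu>0$, this is exactly the condition $K<\frac12\left(1+\frac1\mu\right)-\frac{\epsilon}{\mu w_{\min}}$ of [1].

*Proof.* It suffices to show that whenever $\Gamma\subsetneq\mathcal S$, the next index $q$ lies in $\mathcal S\setminus\Gamma$. The fit changes only the blocks in $\Gamma$, so

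$$\boldsymbol R=\sum_{i\in\mathcal S}\boldsymbol U_i+\boldsymbol V,\qquad \boldsymbol U_i\in\mathcal W_i,\qquad \boldsymbol U_i=\boldsymbol A_i\boldsymbol X_i\ \text{ for } i\notin\Gamma.$$

Let $\boldsymbol U_p$ be a largest block and $m$ its norm. Some block is unchanged, so $m\ge\sqrt L\,w_{\min}$. Put $\boldsymbol Z=\boldsymbol U_p/m$ and $\boldsymbol B=\Pi_q\boldsymbol R/\|\Pi_q\boldsymbol R\|$, with $\boldsymbol B=\boldsymbol 0$ if $\Pi_q\boldsymbol R=\boldsymbol 0$. By Step 2, $\langle\boldsymbol Z,\boldsymbol R\rangle\le\|\Pi_p\boldsymbol R\|\le\|\Pi_q\boldsymbol R\|=\langle\boldsymbol B,\boldsymbol R\rangle$.

Suppose $q\notin\mathcal S\setminus\Gamma$. Then $q\notin\mathcal S$, or else $\boldsymbol B=\boldsymbol 0$ by Step 3. Expand $\langle\boldsymbol Z-\boldsymbol B,\sum_i\boldsymbol U_i\rangle$ into $2K$ terms. One of them is $\langle\boldsymbol Z,\boldsymbol U_p\rangle=m$, and by (3) each of the others is at least $-\mu m$. Since $\|\boldsymbol Z-\boldsymbol B\|\le2$,

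$$0\ \ge\ \langle\boldsymbol Z-\boldsymbol B,\boldsymbol R\rangle\ \ge\ m-(2K-1)\mu m-2\sqrt L\,\epsilon.\tag{5}$$

The right side is positive by (4), a contradiction. □

If $K$ is only an upper bound on $|\mathcal S|$, then (4) also holds with $|\mathcal S|$ in place of $K$. The first $|\mathcal S|$ selections therefore give $\mathcal S$.

**Corollary 1.** *If $\boldsymbol V=\boldsymbol 0$ and $(2K-1)\mu<1$, the coefficients of the final fit are the true blocks $\boldsymbol X_i$.*

*Proof.* Theorem 1 gives $\Gamma=\mathcal S$, so the final fit $\sum_i\boldsymbol A_i\hat{\boldsymbol X}_i$ is exact. Hence the blocks $\boldsymbol U_i=\boldsymbol A_i(\boldsymbol X_i-\hat{\boldsymbol X}_i)$ sum to zero. Pairing this sum with a largest block, of norm $m$, gives $0\ge(1-(K-1)\mu)m^2$. So $m=0$. □

### 2.3. Remarks on Recovery

For $D=L=1$, condition (4) is due to Donoho, Elad and Temlyakov [5, Theorem 5.1]. Theorem 1 can also be deduced from [9, Theorem 2] by stacking the measurements and orthonormalizing the blocks, but that only moves the work into the cited theorem. The earlier proofs known to us follow two routes.

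- **Through Gram matrices.** The proofs in [6, 10] build on Tropp's exact recovery condition [2]. They bound an inverse Gram matrix and the least eigenvalue of a projected one. The proof above uses neither.
- **Through two estimates.** This is the shortest earlier route and the closest to ours. It appears in [1, 5, 8, 9] and, without noise, in [4, Theorem 5.14]. One bounds a correct projection from below, bounds the incorrect projections from above, and compares the bounds. Repeated selections are excluded separately. In [1], the comparison for the first iteration occupies equations (6)–(15).

The induction and the choice of a largest block are taken from the second route. The view of the residual as a fresh sparse measurement is also the basis of [3]. Our simplification is to test the residual against $\boldsymbol Z-\boldsymbol B$. One count of $2K$ terms then replaces both estimates and their comparison, and it excludes wrong and repeated indices together. Incoherence is used once, as a bound on inner products, and the noise is estimated once. The difference of two selection scores has been bounded directly before, by a longer argument under the restricted isometry property [12, Lemma 1].

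The proof also settles two points left open in [1]. The argument there orders the block sizes in the same way in all $L$ measurements, which is impossible for sizes such as $(2,1)$ and $(1,2)$. It also passes to later iterations without accounting for the blocks altered by the fit. Taking a largest block of the current residual resolves both.

Because the noise enters only through $\boldsymbol Z-\boldsymbol B$, keeping the length of this matrix improves the constant.

**Proposition 1.** *SMP-MMV ends with $\Gamma=\mathcal S$ if*

$$\bigl(1-(2K-1)\mu\bigr)\min_{i\in\mathcal S}\|\boldsymbol A_i\boldsymbol X_i\|>\sqrt{2(1-\mu)}\;\|\boldsymbol V\|.\tag{6}$$

*Proof.* Condition (6) forces $\mu<1$. Suppose, as in Theorem 1, that $q\notin\mathcal S\setminus\Gamma$. If $\boldsymbol B=\boldsymbol 0$, then every $\Pi_i\boldsymbol R$ vanishes. In that case replace $q$ by any index outside $\mathcal S$, and $\boldsymbol B$ by any unit-norm matrix in $\mathcal W_q$. We may thus assume $q\notin\mathcal S$, $\|\boldsymbol B\|=1$ and $\langle\boldsymbol Z-\boldsymbol B,\boldsymbol R\rangle\le0$.

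Put $d=\|\boldsymbol Z-\boldsymbol B\|$. Then $\langle\boldsymbol Z-\boldsymbol B,\boldsymbol U_p\rangle=md^2/2$, and $d\ge\sqrt{2(1-\mu)}$ by (3). The same expansion, divided by $d$, gives

$$0\ \ge\ \frac{md}{2}-\frac{2(K-1)\mu m}{d}-\|\boldsymbol V\|\ \ge\ \frac{(1-(2K-1)\mu)\,m}{\sqrt{2(1-\mu)}}-\|\boldsymbol V\|.$$

Since $m\ge\min_{i\in\mathcal S}\|\boldsymbol A_i\boldsymbol X_i\|$, this contradicts (6). □

## 3. GMMV RECOVERY

### 3.1. Recovery Algorithm

For model (2), SMP-GMMV [1] keeps one index set $\Gamma$ and a least squares residual $\boldsymbol r^{(j)}$ for each measurement. Let $\Pi_i^{(j)}$ project onto $\mathrm{col}(\boldsymbol A_i^{(j)})$. There are two rules for choosing the next index $q$:

$$\text{minimize }\ \sum_{j}\|\boldsymbol r^{(j)}-\Pi_q^{(j)}\boldsymbol r^{(j)}\|,\tag{7}$$

$$\text{maximize }\ \sum_{j}\|\Pi_q^{(j)}\boldsymbol r^{(j)}\|.\tag{8}$$

The algorithm in [1] is defined by (7), while its analysis uses (8). The norms are not squared, so the rules are different.

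### 3.2. Recovery Guarantees

Let $\mu^{(j)}$ be the incoherence of $\boldsymbol A^{(j)}$, and put $w_i^{(j)}=\|\boldsymbol A_i^{(j)}\boldsymbol x_i^{(j)}\|$. Following [1], assume

$$\mathcal S=\{1,\dots,K\},\qquad w_1^{(j)}\ge\dots\ge w_K^{(j)}>0\quad\text{for all }j.\tag{9}$$

With denominators cleared, the condition of [1, Theorem 2] is

$$\sum_{j=1}^L\bigl(1-(2K-1)\mu^{(j)}\bigr)w_k^{(j)}>2L\epsilon,\qquad k=1,\dots,K.\tag{10}$$

Section 4 shows that (9) and (10) are insufficient for either rule. The following version holds.

**Theorem 2.** *Assume (9), (10), and $(K-1)\mu^{(j)}<1$ for every $j$. Then SMP-GMMV with rule (8) ends with $\Gamma=\mathcal S$.*

*Proof.* Let $\Gamma\subsetneq\mathcal S$, $p=\min(\mathcal S\setminus\Gamma)$ and $q\notin\mathcal S\setminus\Gamma$. Fix $j$ and drop it from the notation. Let $\boldsymbol Q$ project onto the orthogonal complement of the selected blocks. Then $\boldsymbol r=\boldsymbol{QAx}+\boldsymbol{Qv}$ and $\|\boldsymbol{Qv}\|\le\epsilon$. Moreover $\boldsymbol{QAx}=\sum_{i\in\mathcal S}\boldsymbol u_i$, where $\boldsymbol u_i\in\mathrm{col}(\boldsymbol A_i)$, and $\boldsymbol u_i=\boldsymbol A_i\boldsymbol x_i$ for $i\notin\Gamma$.

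A largest block $\boldsymbol u_l$ satisfies $\langle\boldsymbol u_l,\boldsymbol{QAx}\rangle\ge(1-(K-1)\mu)\|\boldsymbol u_l\|^2>0$, so $l\notin\Gamma$. By (9), $\boldsymbol u_p$ is therefore a largest block. Define $\boldsymbol z$ and $\boldsymbol b$ as in Theorem 1. The second inequality of (5), for a single measurement, gives

$$\|\Pi_p\boldsymbol r\|-\|\Pi_q\boldsymbol r\|\ge\langle\boldsymbol z-\boldsymbol b,\boldsymbol r\rangle\ge(1-(2K-1)\mu)w_p-2\epsilon.$$

Summing over $j$ and using (10) shows that rule (8) strictly prefers $p$ to $q$. The next index thus lies in $\mathcal S\setminus\Gamma$. □

### 3.3. Remarks on Recovery

Theorem 2 retains the averaging effect sought in [1] and studied probabilistically in [11]. Some matrices may violate $(2K-1)\mu^{(j)}<1$, provided that the others compensate. The additional hypothesis ensures that, after each fit, one block is still largest in all the measurements.

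## 4. NUMERICAL EXAMPLES

In all three examples $D=1$.

**Example 1: the constant in (6) is optimal for $K=1$.** Take $L=1$ and two unit columns with $\langle\boldsymbol a_1,\boldsymbol a_2\rangle=\mu\in[0,1)$. Let $\boldsymbol x=(1,0)^T$ and $\boldsymbol v=(\boldsymbol a_2-\boldsymbol a_1)/2$. Both sides of (6) equal $1-\mu$. The observation is $(\boldsymbol a_1+\boldsymbol a_2)/2$, so the wrong index may be selected.

**Example 2: Theorem 2 fails for rule (7).** Take $K=L=2$, $\epsilon=0$, $\boldsymbol x^{(1)}=\boldsymbol x^{(2)}=(1,1,0)^T$ and $\boldsymbol A^{(1)}=\boldsymbol I_3$. Let $\boldsymbol A^{(2)}\in\mathbb R^{3\times3}$ have unit columns with

$$\langle\boldsymbol a_1,\boldsymbol a_2\rangle=-t,\qquad\langle\boldsymbol a_1,\boldsymbol a_3\rangle=\langle\boldsymbol a_2,\boldsymbol a_3\rangle=t,\qquad t=0.49.$$

This Gram matrix has eigenvalues $1+t$, $1+t$ and $1-2t$, so $\boldsymbol A^{(2)}$ exists and is invertible. The hypotheses of Theorem 2 hold, since $2-3t>0$ and $t<1$. In (7), indices 1 and 2 each cost $1+\sqrt{1-t^2}>1.87$. Index 3 costs $\sqrt2+\sqrt{2-2t-4t^2}<1.66$, and is wrongly selected.

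**Example 3: without the additional hypothesis, both rules fail.** Take $L=3$, $K=281$, $M=P=282$, $\epsilon=0$ and $\boldsymbol A^{(1)}=\boldsymbol A^{(2)}=\boldsymbol I$.

To construct the columns $\boldsymbol a_i$ of $\boldsymbol A^{(3)}$, write $\mathbb R^{282}=\mathbb R^{199}\oplus\mathbb R^{83}$. Let $\boldsymbol t_1,\dots,\boldsymbol t_{200}$ be the unit vertices of a centred regular simplex in $\mathbb R^{199}$, with mutual inner products $-1/199$. Let $\boldsymbol a_{201},\dots,\boldsymbol a_{282},\boldsymbol h$ be an orthonormal basis of $\mathbb R^{83}$. With $\delta=1/200$, set

$$\boldsymbol s=\sum_{i=201}^{281}\boldsymbol a_i,\qquad \boldsymbol e=\frac{\boldsymbol s/9+\boldsymbol a_{282}+\boldsymbol h}{\sqrt3},\qquad \boldsymbol a_i=\sqrt{1-\delta^2}\,\boldsymbol t_i+\delta\boldsymbol e\quad(i\le200).$$

The first 200 columns span $\mathbb R^{199}\oplus\mathbb R\boldsymbol e$. The matrix is invertible and $\mu^{(3)}=1/200$.

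Use the same signal in all three measurements: $x_{282}=0$, $x_{201}=\dots=x_{281}=1$, and $x_k=3Kx_{k+1}$ for $k\le200$. Then (9) holds. So does (10), because $3-561/200>0$.

Suppose $k\le200$ and $\Gamma=\{1,\dots,k-1\}$. Put $\sigma=\sum_{i>k}x_i<x_k/3$. The third residual has norm at most $x_k+\sigma$.

- In (8), index $k$ scores at least $2x_k$, and every other index at most $x_k+3\sigma<2x_k$.
- In (7), index $k$ costs at most $x_k+3\sigma<2x_k$, and every other index at least $2x_k$.

Both rules therefore begin by selecting $1,\dots,200$. The first two residuals are then the indicator vector of $\{201,\dots,281\}$. The third is $\boldsymbol s-\langle\boldsymbol s,\boldsymbol e\rangle\boldsymbol e=\frac23\boldsymbol s-3\boldsymbol a_{282}-3\boldsymbol h$. This gives the following values.

| Index | Cost in (7) | Score in (8) |
|---|---|---|
| $1,\dots,200$ | $18+\sqrt{54}>25.3$ | $0$ |
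| $201,\dots,281$ | $2\sqrt{80}+\sqrt{54-4/9}>25.2$ | $8/3$ |
| $282$ | $18+\sqrt{45}<24.8$ | $3$ |

Both rules select $282\notin\mathcal S$.

Examples 2 and 3 use identical signals and no noise, so they contradict [1, Corollary 2] as well as [1, Theorem 2]. They can be made underdetermined by replacing each $\boldsymbol A^{(j)}$ with $\mathrm{diag}(\boldsymbol A^{(j)},\boldsymbol F)$, where $\boldsymbol F$ is a wide matrix of full rank and sufficiently small coherence. The strict inequality (10) persists, and the new columns are orthogonal to all the residuals computed above.

## 5. CONCLUSIONS

The MMV guarantee of [1] follows from one expansion, in which the residual is paired with the difference between the direction of its largest block and the selected direction. This expansion also gives a smaller noise constant, which is optimal for $K=1$. The GMMV guarantee of [1] fails as stated. It holds for rule (8) when the block sizes have a common ordering and every matrix satisfies $(K-1)\mu^{(j)}<1$.
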